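# The Limits of End-to-End Error Correction on Multicast Networks with Worst-Case Bit Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicast is considered over an acyclic network with $E$ edges and min-cut $C$, where each edge carries $n$ bits and an adversary flips at most $\rho Cn$ bits in total. For every $\rho>0$ we construct a network on which no scheme with $\mathbb F_2$-linear internal nodes can deliver even one bit to all sinks, for any $n$, encoder and decoders. The network has $\log(E/C)=O(1/\rho)$. Together with the *Gilbert-Varshamov-type* codes of Wang and Jaggi, this shows that the error tolerance of linear network coding on worst-case networks is $\Theta(1/\log(E/C))$. On similar networks, memoryless noise of unknown levels already forces linear schemes to arbitrarily small rates. In contrast, nonlinear internal nodes attain the classical *Zyablov bound* on every network, and hence a positive rate for all $\rho<1/4$. They also attain rate $1-(1+o(1))H(2\rho)$ as $\rho\to0$, uniformly over networks. These nonlinear codes assume a known topology and are not claimed to be efficient.

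## I. Introduction

Suppose a message must reach several receivers through a network in which any transmitted bit may be flipped, and only the total number of flips is bounded. An attractive design lets the internal nodes perform linear network coding and leaves all error correction to the endpoints.

Wang and Jaggi [1] developed this design. When a fraction $p$ of all transmitted bits may be flipped, their codes achieve rate $1-\frac ECH(2p)$, normalized by the min-cut. Write $\rho=pE/C$ for the error budget relative to the min-cut. Their guarantee vanishes once $\rho$ exceeds roughly $1/(2\log(E/C))$. This leaves two questions.

Firstly, can a better linear network code avoid the dependence on $E$? With one sink it can, because forwarding along $C$ disjoint paths turns the network into a classical channel of length $Cn$. With several sinks, packets may have to be mixed. A designer could still mix sparsely, permute bits, add linear redundancy, or share time among such strategies over long blocks.

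Secondly, is the dependence on $E$ caused by the network itself, or by the restriction to linear nodes?

We answer both questions. On some networks, *every* linear network code fails completely at $\rho=O(1/\log(E/C))$. Thus the tolerance guaranteed in [1] is optimal up to a constant factor in the worst case. Nonlinear nodes, however, achieve rates that depend on $\rho$ alone. For small $\rho$ there is therefore a multicast network whose normalized capacity is close to $1$ and whose linear capacity is $0$.

The main tool is an entropy inequality for noise supported on the lines of a high-dimensional cube (Lemma 7). It makes no assumption on the coding coefficients, and its constants do not depend on the block length.

### A. Previous Work on Network Error Correction

Linear network codes achieve the multicast capacity without noise [3], [4]. Over large alphabets they remain optimal when an adversary may replace a bounded number of equal-size packets anywhere in the network [5], [6].

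The bit-error model and the *transform metric* are due to Wang, Jaggi and Li [2] and Wang and Jaggi [1]. The upper bounds in [1] assume that every $C\times C$ submatrix of the impulse response matrix is invertible. They do not cover arbitrary linear network codes.

Linear codes are known to be insufficient for non-multicast demands [7], [8], for packet errors with unequal link capacities [9], and for adversarial nodes [10]. They are also insufficient when the adversary is confined to a prescribed set of edges [11]–[13], and there the linear capacity can be zero [12]. In our setting there is a single multicast session, all edges have the same capacity, and every bit is vulnerable.

Several ingredients adapt earlier ideas. The sinks that defeat forwarding are modelled on the Steiner tree instances of Zosin and Khuller [14], studied for network coding in [15]. Recursive amplification of a coding gap appears in [8]. Lemma 1 is the chain rule familiar from successive cancellation [16]. The first step of Lemma 7 is a variant of decorrelation by conditioning [17].

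Our nonlinear scheme refines Benchmark 2 of [1], which combines link-by-link decoding with a packet-level code. That benchmark gives rate $\max_\theta(1-H(\theta))(1-4\rho/\theta)$ over $0<\theta<1/2$, which is positive for $\rho<1/8$. To reach $1/4$ we forward reliability information, in the spirit of Forney [18]. Relays that report checks or counts also appear in [10], [12], [13].

## II. Model

### A. Network model

A network is a finite directed acyclic multigraph with $E$ edges, one source without incoming edges, and a set of sinks without outgoing edges. We write $C\ge1$ for the smallest min-cut between the source and a sink. Each edge carries one packet of $n$ bits, and nodes act in topological order.

### B. Code model

Logarithms are to base $2$. We write $H$ for both Shannon entropy and the binary entropy function, and $\mathrm{KL}$ for relative entropy.

**Noise:** A *noise pattern* $Z\in\mathbb F_2^{En}$ lists the flipped bits on all edges. It is *admissible* if its Hamming weight satisfies $|Z|\le\rho Cn$.

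**Source and receivers:** The source maps its message to the vector $X$ of all its outgoing packets. This map and the sinks' decoders are arbitrary.

**Linear network codes:** In a *linear network code*, each internal node applies an arbitrary $\mathbb F_2$-linear map from all its incoming bits to all its outgoing bits. This includes scalar and vector codes over every $\mathbb F_{2^m}$. A scheme that uses such a code is called *linear*. Sink $t$ then receives
$$Y=T_tX+\hat T_tZ.$$
The *transfer matrix* $T_t$ consists of those columns of the *impulse response matrix* $\hat T_t$ that belong to the source's outgoing edges.

**Performance of code:** A scheme is *good* if every sink decodes correctly for every message and every admissible $Z$. A scheme with $2^{RCn}$ messages has *rate* $R$. A rate is *achievable* if good schemes of at least that rate exist for all large $n$.

## III. Motivating Example

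The following example is the building block of the converse. For an integer $f\ge1$, put
$$s=2^{100f},\qquad D=s^2,\qquad q=s^3,\qquad \delta=s^{-1/16}.\tag{1}$$
In a grid such as $[q]^D$, a *line in direction $i$* is obtained by fixing all coordinates except the $i$th. We use two families of subsets of $[q]^D$, all of size $q^{D-1}$.

- The *flat sets* are the $Dq$ hyperplanes obtained by fixing one coordinate $i$. We call $i$ the direction of the flat set.
- To define the *cubic sets*, identify $[q]$ with $\mathbb Z_{s^2}\times[s]$. The grid splits into cubes $\{c\}\times[s]^D$, where $c\in\mathbb Z_{s^2}^D$. Group the cubes by the value of $\sum_ic_i$, and divide each group into $s$ equal parts. The union of the cubes in one part is a cubic set.

The $q$ cubic sets partition the grid. Distinct indices $c$ with the same sum differ in at least two coordinates. Hence a grid line that meets a cubic set meets it in exactly one line of one cube.

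Now let the source feed one node for each line. Put a relay at each point, fed by the $D$ lines through that point. Each relay produces one packet. Each flat or cubic set has a sink that hears the relays in that set.

*Benchmark 1:* Each relay forwards one input. Then some flat set has at most a fraction $1/D$ of its relays using its direction. The other relays repeat packets from the few lines contained in that flat set. The rate is at most $1/D+D/q\le2/s$, even without noise.

*Benchmark 2:* Each relay adds all its inputs. This serves the flat sinks. In a cube, however, one flipped bit reaches $s$ relays, and there are $s$ times as many lines as points. As we shall see, a relative error budget of $1/f$ then suffices to mask nearly half of what a cubic sink hears.

Section VI shows that every linear code loses a constant fraction of its information in one of these two ways, and that the loss can be iterated.

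## IV. Transform Metric and Entropy

The transform distance of [1] from $y$ to zero, at sink $t$, is
$$\|y\|=\min\{|Z|:\hat T_tZ=y\}.$$
We bound it through mutual information.

Let $A$ be a random binary vector, $V$ a subspace, and $O$ a random variable. Let $\xi$ be uniform on $V$ and independent of $(A,O)$. Define
$$\Delta_V(A\mid O)=H(A+\xi\mid O)-H(A\mid O)=\dim V-H(A\mid A\bmod V,\,O).$$
Without conditioning, $\Delta_V(A)=I(\xi;A+\xi)$ is the capacity of the channel that adds $A$ to an input from $V$. It is therefore nondecreasing in $V$ and additive over independent channels. It does not increase when a linear map is applied to both $V$ and $A$. Moreover,
$$\Delta_{V+V'}(A)\le\Delta_V(A)+\dim V'.\tag{2}$$

Let $v_1,\dots,v_N$ span $V$, and put $V_k=\operatorname{span}(v_k,\dots,v_N)$ and $V_{N+1}=0$. If $V_k\ne V_{k+1}$, choose a linear functional $\chi_k$ that vanishes on $V_{k+1}$ and has $\chi_k(v_k)=1$, and set $\sigma_k(y)=(-1)^{\chi_k(y)}$. Otherwise set $\sigma_k\equiv0$.

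**Lemma 1.** *With $\beta_k=\mathbb E[\sigma_k(A)\mid A\bmod V_k,\,O]$,*
$$\Delta_V(A\mid O)\le\sum_k\mathbb E\beta_k^2\le\tfrac32\Delta_V(A\mid O).$$

*Proof:* Knowing $A\bmod V_{k+1}$ is equivalent to knowing $A\bmod V_k$ and $\sigma_k(A)$. The chain rule gives $\Delta_V(A\mid O)=\sum_k\mathbb E[1-H(\frac{1+\beta_k}2)]$. Now use $\frac23\beta^2\le1-H(\frac{1+\beta}2)\le\beta^2$. $\square$

The next lemma turns small capacity under light random noise into small diameter.

**Lemma 2.** *Fix a linear network code, a sink $t$ and a random noise pattern $Z$. Every $y\in V=\operatorname{Im}T_t$ satisfies*
$$\|y\|\le4\,\mathbb E|Z|+24\,\Delta_V(\hat T_tZ).$$

*Proof:* Choose a basis $v_1,\dots,v_N$ of $V$ among the columns of $T_t$, so that $\|v_k\|=1$. Take the $\chi_k$ dual to this basis. We couple four copies $A^1,\dots,A^4$ of $A=\hat T_tZ$.

First draw a coset from the law of $A\bmod V$, and assign it to all four copies. At step $k$ the cosets $A^j\bmod V_k$ are known. Let $\beta^j$ be the corresponding values of $\beta_k$. We must draw signs $\sigma^j=\sigma_k(A^j)$ with means $\beta^j$.

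If $\sum_j|\beta^j|\le1$, use only the eight sign vectors whose product is $\sigma_k(y)$, with probabilities $\frac18(1+\sum_j\beta^j\sigma^j)$. Under the uniform law on these eight vectors the signs are unbiased and pairwise independent. So this is a probability distribution with the required means. If $\sum_j|\beta^j|>1$, draw the signs independently and say that step $k$ *fails*.

Each $A^j$ has the law of $A$. Step $k$ fails with probability at most $\mathbb E(\sum_j|\beta^j|)^2\le16\,\mathbb E\beta_k^2$. By Lemma 1, the expected number of failures is at most $24\Delta_V(A)$.

The sum $\sum_jA^j$ lies in $V$, and its $k$th coordinate in the basis agrees with that of $y$ unless step $k$ fails. Hence $\|y\|$ is at most $\sum_j\|A^j\|$ plus the number of failures. Take expectations and use $\mathbb E\|A\|\le\mathbb E|Z|$. $\square$

## V. Main Results

**Theorem 3 (Converse for Linear Network Codes).** *There is an absolute constant $K$ such that, for every $\rho\in(0,1]$, there is an explicit network with $E/C\le2^{K/\rho}$ and the following property. For every $n$ and every linear network code, some sink $t$ satisfies*
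$$\|T_tX\|\le\rho Cn\qquad\text{for all }X.$$
*Thus, whatever the source sends, an admissible noise pattern makes this sink receive only zeros. No good linear scheme has more than one message.*

**Corollary 4 (Worst-Case Tolerance).** *Let $\rho_{\rm lin}(L)$ be the supremum of those $\rho$ for which every network with $E/C\le L$ has good linear schemes with two messages for all large $n$. Then*
$$\rho_{\rm lin}(L)=\Theta(1/\log L)\qquad(L\to\infty).$$
*The same holds if the schemes must have a fixed rate $R\in(0,1)$, with constants depending on $R$.*

A rate loss persists when the noise is chosen without knowledge of the code.

**Theorem 5 (Memoryless Noise of Unknown Levels).** *For every $\epsilon>0$ there is a network on which no sequence of linear schemes of rate $R>\epsilon$ has error probability tending to zero, as $n\to\infty$, under every assignment of independent binary symmetric channels to the edges with crossover probabilities satisfying $\sum_ep_e\le\epsilon C$. Here the code is chosen without knowing the assignment. The statement holds even if all nodes share randomness.*

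**Theorem 6 (Zyablov-Type Bound for Every Network).** *On every network, and for every $0<\theta<1/2$, schemes with nonlinear internal nodes achieve all rates below*
$$1-H(\theta)-\frac{2\rho}{\theta}\min\{1-H(\theta),\,2H(\theta/2)\}.\tag{3}$$
*In particular:*

1. *A positive rate depending only on $\rho$ is achievable for every $\rho<1/4$. If some sink has exactly $C$ incoming edges, no positive rate is achievable for $\rho\ge1/4$.*
2. *Rate $1-(1+o(1))H(2\rho)$ is achievable as $\rho\to0$, where the $o(1)$ term does not depend on the network.*

*Remark:* The first term of the minimum in (3) gives the classical Zyablov bound at relative distance $2\rho$. The networks of Theorem 3 are large: their min-cut is doubly exponential in $1/\rho$. We have not optimized $K$.

## VI. Converse

Section VI-A proves the entropy inequality. Section VI-B uses it to reduce the information that a linear code can deliver by a constant factor. Section VI-C iterates this reduction.

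### A. Noise on the Lines of a Cube

Use the parameters (1), let $Q=[s]^D$, and work in $(\mathbb F_2^N)^Q$ for an arbitrary $N$. For each line $\ell$ of $Q$, let $g_{\ell,1},\dots,g_{\ell,N}$ be arbitrary vectors that vanish outside $\ell$. Let $V_{x,i}\subseteq\mathbb F_2^N$ be the span of their components at $x$, where $\ell$ is the line through $x$ in direction $i$.

**Lemma 7.** *Let $A=(A_x)_{x\in Q}$ have independent components, let $B$ be independent of $A$, and put $S=A+B$. Suppose that $\mathrm{KL}(S\,\|\,S+g_{\ell,k})\le f$ for all but a fraction $\eta$ of the pairs $(\ell,k)$. Let $\bar a$ be the average of $a_{x,i}=\Delta_{V_{x,i}}(A_x)$ over $x$ and $i$. Then*
$$\frac{H(S)-H(A)}{|Q|}\ge\frac{\bar a}2-(3\delta+\eta)N.$$

*Proof:* We first find a conditioning under which the points of a line are almost independent. If their bits remained predictable, we could combine the predictions to distinguish $S$ from $S+g_{\ell,k}$.

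**Step 1 (Conditioning).** For $J\subseteq[D]$, let $Q_x(J)$ be the set of points that agree with $x$ outside $J$. Put
$$O_x(J)=(S_y)_{y\notin Q_x(J)},\qquad\phi_x(J)=H(S_x\mid O_x(J))\in[0,N].$$
The function $\phi_x$ is nondecreasing in $J$. Let $\Phi(\nu)$ be the mean of $\phi_x(J)$ when $x$ is uniform and $J$ contains each direction independently with probability $\nu$.

Choose a uniform $o\in Q$ and order the points by Hamming distance from $o$. For $J=\{i:x_i=o_i\}$, every other point of $Q_x(J)$ comes after $x$. The chain rule, averaged over $o$, gives $H(S)\ge|Q|\,\Phi(1/s)$.

By the mean value theorem, $\Phi'(\nu)\le sN$ for some $\nu\in(0,1/s)$. From now on, draw $J$ with this $\nu$, and draw $x$ and $i$ uniformly and independently. Write $O=O_x(J\cup\{i\})$ and $O'_x=O_x(J\setminus\{i\})$. Differentiating the product measure gives
$$\Phi'(\nu)=D\,\mathbb E_{x,i,J}[\phi_x(J\cup\{i\})-\phi_x(J\setminus\{i\})].$$
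Since $D=s^2$, it follows that
$$\mathbb E_{x,i,J}\,I(S_x;O'_x\mid O)\le N/s,\tag{4}$$
$$H(S)/|Q|\ge\Phi(\nu)\ge\mathbb E_{x,i,J}\,H(S_x\mid O)-N/s.$$

Let $\xi$ be independent and uniform on $V_{x,i}$. Since $A_x$ is independent of $(B,O)$,
$$H(S_x+\xi\mid O)\ge H(A_x+\xi)=H(A_x)+a_{x,i}.$$
Consequently,
$$\frac{H(S)-H(A)}{|Q|}\ge\bar a-\mathbb E_{x,i,J}\,\Delta_{V_{x,i}}(S_x\mid O)-\frac Ns.\tag{5}$$

**Step 2 (A test statistic).** Fix $J$, a line $\ell$ in direction $i$, and an index $k$. Put $g=g_{\ell,k}$. The variable $O$ is the same for all $x\in\ell$ and involves no point of $\ell$.

For each $x\in\ell$, apply the notation of Lemma 1 to the spanning sequence $(g_{\ell,1})_x,\dots,(g_{\ell,N})_x$. Let $R_x=S_x\bmod V_k$ and $\sigma_x=\sigma_k(S_x)$ be the resulting coset and sign. Define three predictions of this sign:
$$\beta_x=\mathbb E[\sigma_x\mid R_x,O],\qquad\beta'_x=\mathbb E[\sigma_x\mid R_x,O'_x],\qquad\alpha_x=\mathbb E[\sigma_x\mid R_x,B,(A_y)_{y\ne x}].$$
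Set them to zero at arguments of probability zero. Write $\langle\cdot\rangle$ for the average over $x\in\ell$, and put
$$b=\langle\mathbb E\alpha_x^2\rangle,\qquad\gamma=\langle\mathbb E(\beta'_x-\beta_x)^2\rangle.$$

We have $\alpha_x=\sigma_k(B_x)\,\mathbb E[\sigma_k(A_x)\mid A_x\bmod V_k]$. So the variables $\alpha_x^2$ are independent. By Lemma 1, the mean of $b$ over $(J,\ell,k)$ is at most $3\bar a/(2N)$.

Pinsker's inequality gives $\mathbb E(\beta'_x-\beta_x)^2\le\frac32I(\sigma_x;O'_x\mid R_x,O)$. Summed over $k$, these mutual informations equal $I(S_x;O'_x\mid S_x\bmod V_{x,i},O)$, which is at most $I(S_x;O'_x\mid O)$. By (4), the mean of $\gamma$ is at most $\frac3{2s}=\frac32\delta^{16}$.

Our statistic is $\Psi(S)=\langle\beta_x\sigma_x\rangle$. Adding $g$ to $S$ preserves $O$ and every $R_x$, and negates every $\sigma_x$. Hence
$$\Psi(S+g)=-\Psi(S),\qquad\mathbb E\Psi=\langle\mathbb E\beta_x^2\rangle.\tag{6}$$

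**Step 3 (Concentration).** Put
$$e_1=\langle\beta_x(\sigma_x-\beta_x)\rangle,\qquad e_2=\langle\beta_x(\sigma_x-\alpha_x)\rangle,\qquad e_3=\langle\alpha_x^2\rangle-b.$$
Then $\Psi=\langle\beta_x^2\rangle+e_1=\langle\beta_x\alpha_x\rangle+e_2$. Since $2\beta\alpha-\beta^2\le\alpha^2$, we get
$$e_1\le\Psi\le b-e_1+2e_2+e_3.\tag{7}$$

Independence gives $\mathbb Ee_3^2\le1/s$. Given $(R_x,B,(A_y)_{y\ne x})$, the term of $e_2$ at $x$ has mean zero and all its other terms are determined. So these terms are orthogonal, and $\mathbb Ee_2^2\le1/s$.

For $e_1$, let $u_x=\beta_x(\sigma_x-\beta_x)$, so that $\mathbb Eu_x^2\le1$. For $y\in\ell\setminus\{x\}$, the variable $u_y$ is a function of $(S_y,O)$ and hence of $O'_x$. Therefore
$$\mathbb E[u_xu_y]=\mathbb E[\beta_x(\beta'_x-\beta_x)u_y]\le\sqrt{\mathbb E(\beta'_x-\beta_x)^2},$$
and $\mathbb Ee_1^2\le1/s+\sqrt\gamma$.

**Step 4 (Using the divergence bound).** Call $(J,\ell,k)$ *typical* if $\gamma\le\delta^8$ and $\mathrm{KL}(S\|S+g)\le f$. By Markov's inequality, a triple is atypical with probability at most $\frac32\delta^8+\eta$.

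For a typical triple, $\mathbb Ee_1^2\le2\delta^4$. By (6), (7) and $\delta<1/64$,
$$\Pr[\Psi(S+g)>\delta]\le\Pr[e_1<-\delta]\le2\delta^2\le\delta.$$
Data processing gives $f\ge\Pr[\Psi(S)>\delta]\log(1/\delta)-1$. Since $\log(1/\delta)=6.25f$, we obtain $\Pr[\Psi(S)>\delta]\le1/3$. Applying (7) on this event,
$$\mathbb E\Psi\le\delta+\frac b3+\mathbb E\big[|e_1|+2|e_2|+|e_3|\big]\le\frac b3+2\delta.$$
For an atypical triple use $\mathbb E\Psi\le1$. Averaging, and using (6) and Lemma 1,
$$\mathbb E_{x,i,J}\,\Delta_{V_{x,i}}(S_x\mid O)\le\frac{\bar a}2+\left(2\delta+\tfrac32\delta^8+\eta\right)N.$$
Substitute this into (5) and note that $\frac32\delta^8+1/s\le\delta$. $\square$

### B. A Recursive Construction

**Definition 1.** Consider a network in which every sink has min-cut $C$ and exactly $C$ incoming edges. It is *$(r,w)$-fragile* if there is a distribution $\mu$ on its sinks with the following property. For every $n$ and every linear network code, there are random noise patterns $Z_t$ such that
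$$\mathbb E_{t\sim\mu}\,\Delta_{\operatorname{Im}T_t}(\hat T_tZ_t)\le rCn,\qquad\mathbb E_{t\sim\mu}\,\mathbb E|Z_t|\le wCn.$$
It is *obliviously* $(r,w)$-fragile if, in addition, $Z_t$ flips all bits independently, with probabilities that depend only on $t$ and the edge.

A single edge is obliviously $(1,0)$-fragile.

Given a network $\mathcal G$ as in Definition 1 and an integer $f\ge1$, build $\mathcal G^{[f]}$ on the grid of Section III.

1. Create a new source. For each line $\ell$ of $[q]^D$, join the new source to a new node $v_\ell$ by $C$ parallel edges.
2. For each point $x$, take a copy $\mathcal G_x$ of $\mathcal G$. For each $\ell\ni x$, join $v_\ell$ to the source of $\mathcal G_x$ by $C$ parallel edges.
3. For each flat or cubic set $\Omega$ and each sink $t$ of $\mathcal G$, create a sink $(\Omega,t)$. For each $x\in\Omega$, join the copy $t_x$ of $t$ to it by $C$ parallel edges.

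All nodes of the copies become internal nodes.

Each new sink has $C'=q^{D-1}C$ incoming edges. To see that its min-cut is also $C'$, it suffices to assign distinct incident lines to the points of $\Omega$. For a flat set, use the lines in its direction. For a cubic set, each point lies on $D\ge s$ lines and each line contains at most $s$ points of $\Omega$, so Hall's theorem applies.

The network $\mathcal G$ has at most $E/C$ sinks. Counting the edges $E'$ of $\mathcal G^{[f]}$ therefore gives
$$\frac{E'}{C'}\le D+Dq+q\frac EC+(D+1)q\frac EC\le s^6\frac EC=2^{600f}\frac EC.\tag{8}$$

**Lemma 8.**

1. *If $\mathcal G$ is $(r,w)$-fragile, then $\mathcal G^{[f]}$ is $(\frac23r+3\delta,\;w+r/f)$-fragile.*
2. *If $\mathcal G$ is obliviously $(r,w)$-fragile, then $\mathcal G^{[f]}$ is obliviously $(\frac23r+3\delta+f^{-1/2},\;w+f^{-1/2})$-fragile.*

*Proof:* Draw the sink $(\Omega,t)$ as follows. Take $t\sim\mu$. Independently, let $\Omega$ be a uniform flat set with probability $1/3$, and a uniform cubic set with probability $2/3$.

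Fix a linear network code and put $N=Cn$. For the moment, also fix $t$. The code restricts to a linear network code on each $\mathcal G_x$, for which the hypothesis supplies a random noise pattern. Let $A_x\in\mathbb F_2^N$ be the effect of that pattern at $t_x$. Let $U_x$ be the image of the transfer matrix of $\mathcal G_x$ at $t_x$, and put $r_x=\Delta_{U_x}(A_x)$.

Let $M_{x,\ell}$ be the linear map from the $N$ bits received by $v_\ell$ to the $N$ bits received by $t_x$. If $\ell\ni x$ has direction $i$, put
$$V_{x,i}=\operatorname{Im}M_{x,\ell}\subseteq U_x,\qquad a_{x,i}=\Delta_{V_{x,i}}(A_x).$$
None of these objects depends on $\Omega$.

Against $(\Omega,t)$, apply the supplied patterns independently in the copies $\mathcal G_x$ with $x\in\Omega$. Also add noise $W_\ell$, specified below, to the bits $X_\ell$ sent to $v_\ell$. Then $t_x$ receives
$$Y_x=\sum_{\ell\ni x}M_{x,\ell}(X_\ell+W_\ell)+A_x.$$
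The sink sees a linear function of $(Y_x)_{x\in\Omega}$. It is thus enough to bound the capacity $I_\Omega$ of the channel from $X$ to $(Y_x)_{x\in\Omega}$.

**Case 1 ($\Omega$ is flat, with direction $i$).** Take $W=0$. The lines in direction $i$ contribute signals in $\prod_{x\in\Omega}V_{x,i}$. Exactly $(D-1)|\Omega|/q\le|\Omega|/s$ other lines meet $\Omega$, and each contributes dimension at most $N$. By (2),
$$I_\Omega\le\sum_{x\in\Omega}a_{x,i}+|\Omega|N/s.\tag{9}$$

**Case 2 ($\Omega$ is cubic).** Different cubes of $\Omega$ meet disjoint families of lines, so we choose their noises independently. Fix one cube $Q$. Let $g_{\ell,k}$ be the effect on $(Y_x)_{x\in Q}$ of flipping the $k$th bit sent to $v_\ell$. There are $s|Q|N$ such pairs $(\ell,k)$.

For a random pattern $W$ on these bits, independent of $A=(A_x)_{x\in Q}$, put $B=\sum W_{\ell,k}g_{\ell,k}$ and $S=A+B$. Both the signal and $B$ lie in $U=\prod_{x\in Q}U_x$. So the capacity $I_Q$ of this cube satisfies
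$$0\le I_Q\le\Delta_U(S)=\sum_{x\in Q}r_x-\big(H(S)-H(A)\big).\tag{10}$$
Write $P$ and $P_g$ for the laws of $S$ and $S+g$. Translation by $g$ shows that $\mathrm{KL}(P\|P_g)=\mathrm{KL}(P_g\|P)$.

*Noise for part 1.* Choose the law of $W$ to maximize $H(S)-f\,\mathbb E|W|$. Comparing with $W=0$ and using (10),
$$\mathbb E|W|\le\frac1f\sum_{x\in Q}r_x.\tag{11}$$
Now flip one coordinate of $W$ independently with probability $\lambda$, and let $g$ be its effect. The mean weight rises by at most $\lambda$, and $P$ becomes $P^\lambda=(1-\lambda)P+\lambda P_g$. By maximality,
$$f\lambda\ge H(P^\lambda)-H(P)=(1-\lambda)\mathrm{KL}(P\|P^\lambda)+\lambda\,\mathrm{KL}(P_g\|P^\lambda).$$
Dividing by $\lambda$ and letting $\lambda\to0$ gives $\mathrm{KL}(P_g\|P)\le f$. So Lemma 7 applies with $\eta=0$.

*Noise for part 2.* Start from $W=0$ and flip each coordinate at the times of an independent Poisson process of rate one. Use the pattern at time $\tau_0=1/(s\sqrt f)$. Its bits are independent, their law does not depend on the code or on $n$, and $\mathbb E|W|\le|Q|N/\sqrt f$.

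At times $\tau>0$ the support of $S_\tau$ is fixed and invariant under each $g_{\ell,k}$. Its law obeys $dP/d\tau=\sum_{\ell,k}(P_{g_{\ell,k}}-P)$, so
$$\frac d{d\tau}H(S_\tau)=\sum_{\ell,k}\mathrm{KL}(P\|P_{g_{\ell,k}}).$$
Since $0\le H(S_\tau)\le|Q|N$, at some $\tau\in(0,\tau_0)$ the average of these divergences is at most $\sqrt f$. By Markov's inequality, Lemma 7 applies to $S_\tau$ with $\eta=f^{-1/2}$. Its conclusion also holds at $\tau_0$, because the entropy is nondecreasing.

In both parts, Lemma 7 and (10), summed over the cubes of $\Omega$, give
$$I_\Omega\le\sum_{x\in\Omega}\Big(r_x-\frac1{2D}\sum_ia_{x,i}\Big)+(3\delta+\eta)|\Omega|N.\tag{12}$$

**Averaging.** Let $\bar r$ and $\bar a$ be the averages of $r_x$ and $a_{x,i}$ over the whole grid and all directions. The cubic sets partition the grid, as do the flat sets of each direction. By (9) and (12),
$$\frac{\mathbb E_\Omega I_\Omega}{q^{D-1}}\le\frac13\Big(\bar a+\frac Ns\Big)+\frac23\Big(\bar r-\frac{\bar a}2+(3\delta+\eta)N\Big)\le\frac23\bar r+(3\delta+\eta)N.$$
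Now average over $t$, using $\mathbb E_t\bar r\le rN$ and $q^{D-1}N=C'n$. This gives the claimed capacity bounds.

The patterns inside the copies have mean total weight at most $wC'n$. The new noise adds at most $(r/f)C'n$ in part 1, by (11), and at most $f^{-1/2}C'n$ in part 2. $\square$

### C. Iterating the Construction

*Proof of Theorem 3:* Put $F=\lceil96/\rho\rceil$ and $h=\lceil\log_{3/2}F\rceil$. Starting from a single edge, apply the construction with
$$f_j=\lceil F(4/5)^j\rceil+h,\qquad j=0,\dots,h-1.$$
The corresponding parameters satisfy $3\delta_j\le3\cdot2^{-6h}\le\frac13(2/3)^h$. By Lemma 8 and induction, the network after $j$ steps is $(r_j,w_j)$-fragile, with
$$r_j\le(2/3)^j+(2/3)^h\le2(2/3)^j.$$
Hence $r_h\le2/F$ and
$$w_h\le\sum_{j<h}\frac{r_j}{f_j}\le\frac2F\sum_{j\ge0}(5/6)^j=\frac{12}F.$$
For every linear network code, some sink $t$ therefore satisfies
$$4\,\mathbb E|Z_t|+24\,\Delta_{\operatorname{Im}T_t}(\hat T_tZ_t)\le96\,Cn/F\le\rho Cn.$$
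Lemma 2 gives $\|T_tX\|\le\rho Cn$ for all $X$. Finally, by (8),
$$\log(E/C)\le600\sum_jf_j\le600\big(5F+h(h+1)\big)=O(1/\rho).\qquad\square$$

*Proof of Corollary 4:* For the upper bound, apply Theorem 3 with $\rho=K/\log L$.

For the lower bound we use the coherent Gilbert-Varshamov-type bound of [1]: for $p\le1/4$, linear schemes achieve every rate below $1-\frac ECH(2p)$. Its greedy proof also covers several sinks, since each codeword excludes at most $2^{EnH(2p)}$ candidates per sink. With $p=\rho C/E$ and $E/C\le L$,
$$\frac ECH(2p)\le2\rho\log\frac{eL}{2\rho}.$$
For $\rho=c/\log L$ the right side tends to $2c$. So any $c<(1-R)/2$ suffices for large $L$. $\square$

*Proof of Theorem 5:* Start from a single edge and apply part 2 of Lemma 8 a total of $h$ times with the same $f$. The result is obliviously $(r,w)$-fragile, with
$$r\le(2/3)^h+9\delta+3f^{-1/2},\qquad w\le hf^{-1/2}.$$
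Choose $h$, and then $f$, so that both are at most $\epsilon^2/4$. We may assume $\epsilon\le1$.

By Markov's inequality, the sinks whose noise has $\sum_ep_e\le\epsilon C$ carry at least half of the mass of $\mu$. Condition $\mu$ on these sinks. For every linear network code, the mean capacity to the chosen sink, under its own noise, is then at most $\epsilon Cn$.

Neither this distribution on sinks nor their noise depends on the code. So the bound survives averaging over shared randomness. If the error probability is at most $P_{\rm err}$ under each of these finitely many noise assignments, Fano's inequality gives
$$(1-P_{\rm err})RCn-1\le\epsilon Cn.$$
For $R>\epsilon$ this keeps $P_{\rm err}$ away from zero. $\square$

## VII. Achievability

We now prove Theorem 6. We use three standard facts.

- Over any finite field with more elements than there are sinks, some linear network code delivers $C$ source symbols to every sink [3], [4].
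- For $0<\theta<1/2$ and any rate below $1-H(\theta)$, binary linear codes of that rate and distance at least $\theta n$ exist for all large $n$ (Varshamov; see [19]).
- Binary codes of relative distance at least $1/2-o(1)$ have rate $o(1)$ (Plotkin; see [19]).

### A. Concatenated Codes with Reliability Headers

Fix $0<\kappa<1-H(\theta)$ and put $m=\lfloor\kappa n\rfloor$. Each edge $e$ carries a *payload* in $\mathbb F_{2^m}$ and a *header* of $l_e$ bits. The two are encoded together, linearly, by a binary code of length $n$, dimension $m+l_e$ and distance at least $\theta n$.

*Link decoding:* The head of $e$ subtracts a fixed minimum-weight word with the observed syndrome. Let $d_e$ be the weight of this word, and let $Z_e$ be the noise on $e$. Then
$$|Z_e|\ge d_e,\qquad\text{and}\qquad|Z_e|+d_e\ge\theta n\ \text{ if decoding is wrong}.\tag{13}$$
The resulting additive error $\zeta_e$ in the payload depends only on $Z_e$.

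*Headers:* The *record* of $e$ consists of its decoded header and the number $d_e$. The source sends empty headers. An internal node sends, as the header of each outgoing edge, the list of records of its incoming edges. For a fixed network this gives $l_e=O(\log n)$, so the link codes exist for large $n$.

*Payloads:* The nodes apply a linear multicast code over $\mathbb F_{2^m}$ to the decoded payloads. For an input $X\in\mathbb F_{2^m}^C$, sink $t$ obtains $G_tX+\hat G_t\zeta$. Here $G_t$ and $\hat G_t$ are the transfer and impulse response matrices of the payload code, and $G_t$ is injective.

*Codebook design:* Let $\mathcal N_t$ be the set of differences $X+X'$ for which some admissible patterns $Z,Z'$ make $t$ receive the same bits on inputs $X$ and $X'$. Greedily choose a codebook in which no two distinct words differ by an element of $\bigcup_t\mathcal N_t$. Its size is at least
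$$2^{mC}\Big/\sum_t|\mathcal N_t|.\tag{14}$$

*Decoder:* Each sink outputs the unique codeword consistent with its received bits and an admissible noise pattern.

### B. The Achievable Rate

Fix a sink $t$ and two runs $(X,Z)$ and $(X',Z')$ in which it receives the same bits. Then $G_t(X+X')=\hat G_t(\zeta+\zeta')$. Since $G_t$ is injective, we can bound $|\mathcal N_t|$ by counting the possible right-hand sides. We do this in two ways.

**Counting error patterns.** By (13), $\zeta_e=0$ unless $|Z_e|\ge\theta n/2$. For $\omega\ge\theta/2$, concavity of $H$ gives
$$\binom n{\omega n}\le2^{nH(\omega)}\le2^{\omega n\cdot2H(\theta/2)/\theta}.$$
Summing over the possible weights on the edges, $\zeta$ takes at most $(n+1)^E\,2^{\rho Cn\cdot2H(\theta/2)/\theta}$ values. The same holds for $\zeta'$, so
$$\log|\mathcal N_t|\le\frac{2\rho}\theta\cdot2H(\theta/2)\,Cn+2E\log(n+1).\tag{15}$$

**Using the headers.** Call an edge *matched* if its record is the same in both runs. Call it *faulty* if it is decoded wrongly in at least one run. Let $\mathcal F$ be the set of edges that are both matched and faulty.

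On a matched edge $d_e=d'_e$. So (13) gives $|Z_e|+|Z'_e|\ge\theta n$ for every $e\in\mathcal F$, and therefore $|\mathcal F|\le2\rho C/\theta$.

We claim that every path that starts with a faulty edge and ends at $t$ meets $\mathcal F$. Suppose that such a path avoids $\mathcal F$, and traverse it backwards. Its last edge is matched, because $t$ receives the same bits in both runs. A matched edge outside $\mathcal F$ is decoded correctly in both runs, so its two transmitted headers agree. The preceding edge is then matched as well. Hence the first edge is both matched and faulty, a contradiction.

Thus $\zeta+\zeta'$ is supported on edges that $\mathcal F$ separates from $t$. Run the payload code with zero input and error $\zeta+\zeta'$. The output at $t$ is then a linear function, depending only on $\mathcal F$ and $t$, of the $|\mathcal F|$ payloads delivered on $\mathcal F$. For each $\mathcal F$ it therefore takes at most $2^{m|\mathcal F|}$ values. There are at most $2^E$ choices of $\mathcal F$, so
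$$\log|\mathcal N_t|\le\frac{2\rho}\theta\,Cm+E.\tag{16}$$

Substitute (15) and (16) into (14). Letting $n\to\infty$ and then $\kappa\to1-H(\theta)$ proves (3).

For part 1, any $\theta\in(2\rho,1/2)$ makes (3) positive. Conversely, suppose a sink has exactly $C$ incoming edges. Flips on these edges affect no other packet. In a good scheme, the words that this sink receives without noise therefore form a binary code of length $Cn$ and distance greater than $2\lfloor\rho Cn\rfloor$. For $\rho\ge1/4$, Plotkin's bound forces the rate to zero.

For part 2, take $\theta=\rho/\log(1/\rho)$. The gap between (3) and $1$ is at most
$$H(\theta)+2\rho\log\frac{2e}\theta=2\rho\log\frac1\rho+2\rho\log\log\frac1\rho+O(\rho)=(1+o(1))H(2\rho).$$
This completes the proof of Theorem 6. $\square$

## VIII. Conclusion

On worst-case multicast networks, linear network codes with end-to-end error correction tolerate $\Theta(Cn/\log(E/C))$ bit errors, whether the goal is one bit or a constant rate. Nodes that decode and report reliability tolerate any fixed fraction below $1/4$ of the min-cut on every network. Nonlinear processing inside the network is therefore necessary for guarantees that do not degrade with its size. It remains open whether nonlinear schemes attain the full Gilbert-Varshamov rate $1-H(2\rho)$ on every network.
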